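# Two-Candidate Seeding for k-Means with a Constant Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether drawing more than one candidate per step can remove the $\Theta(\log k)$ factor from the guarantee of $k$-means++. Earlier worst-case results for multi-candidate seeding concern greedy and adversarial selection, and both are worse than drawing a single candidate. We give a rule that keeps one of two $D^2$-sampled candidates and has a constant expected approximation ratio. The rule has no memory, does not know $k$, and never removes a center, so the guarantee holds for every prefix of its output. A variant that redraws the center near the better candidate also has a constant ratio, and it evaluates only $3n$ distances per center on $n$ points. Both results hold in every metric space and for every power $p\ge1$ of the distance, which includes $k$-median.

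## 1 Introduction

The quality of a $k$-means clustering depends heavily on the initial centers. The standard way to choose them is $k$-means++ [1], which adds centers one at a time and samples each in proportion to its squared distance from the earlier ones. The procedure makes one pass over the data per center and can be stopped at any time. Its expected approximation ratio is $\Theta(\log k)$ [1], and more precisely $2\ln k+O(1)$ [2]. On some inputs the logarithmic loss occurs with high probability [3].

A natural remedy is to sample $\ell$ candidates in each step and keep the best one. Arthur and Vassilvitskii [1] proposed keeping the candidate that lowers the cost most, and asked whether this admits a comparable or better guarantee. This greedy rule is the one implemented in scikit-learn. For it the answer is negative [4, 5]: when $2\le\ell\le k^{0.1}$, its ratio lies between $\Omega(\ell^3\log^3k/\log^2(\ell\log k))$ and $O(\ell^3\log^3k)$. Grunau et al. [5] also studied general selection rules and showed that a bad rule can have ratio $\Omega(k^{1-1/\ell})$. These results leave open whether another way of comparing candidates can improve on $\log k$. Known constant-factor methods depart from the seeding template. They open extra centers [6, 7, 8], swap out earlier centers [9, 10], or search globally over balls [11, 12].

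Any comparison faces two difficulties. First, a point lying between many clusters can lower the cost substantially while serving none of them, so that choosing it wastes a center [4]. Second, a rule can reject the typical points of a cluster many times and then accept an outlier [5]. We address the first by crediting a candidate only for points that it brings much closer to a center. We address the second by making every comparison favor a whole neighborhood with a smooth boundary.

**Summary of Contributions:** $(i).$ We give a selection rule for two $D^2$-sampled candidates whose first $k$ centers have expected cost $O(\mathrm{OPT}_k)$ for every $k$ (Section 4). To our knowledge, this is the first $o(\log k)$ worst-case guarantee for multi-candidate seeding with exactly $k$ centers. Two is the smallest possible number of candidates, since one candidate gives $k$-means++. A subsampled form of the rule takes time linear in $n$.

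$(ii).$ We show that if the center may be redrawn once near the better candidate, then three passes over the data per center suffice for a constant ratio. The running time is then $O(nk)$ distance evaluations, as for $k$-means++.

$(iii).$ We develop an accounting argument that retires one optimal cluster in every step (Section 5). The expected loss left uncompensated in a step is quadratic in the fraction of the cost already retired, and this removes the harmonic sum from the analysis (Section 6).

The proofs are in Appendices A–D. Appendix E compares our results with earlier work in more detail.

## 2 Preliminaries

**Notations:** We write $s_+=\max\{s,0\}$. For a function $G$ on the data and a subset $Y$, let $G(Y)=\sum_{x\in Y}G(x)$.

Let $X$ be a collection of $n$ points, possibly repeated, in a metric space $(\mathcal M,d)$, and fix $p\ge1$. For a finite nonempty $C\subseteq\mathcal M$ and $Y\subseteq X$, define
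$$\varphi(Y,C)=\sum_{x\in Y}d(x,C)^p,\qquad \mathrm{OPT}_k=\inf_{|C|\le k}\varphi(X,C).$$
The case $p=2$ is $k$-means and the case $p=1$ is $k$-median.

**Seeding:** A seeding procedure starts from $C_1$, which consists of one uniformly random point of $X$, and repeatedly sets $C_{t+1}=C_t\cup\{y\}$. Within step $t$ we write
$$D(x)=d(x,C_t),\qquad D'(x)=d(x,C_{t+1}),\qquad \Phi=\varphi(X,C_t),\qquad \pi(x)=D(x)^p/\Phi .$$
The function $D$ is 1-Lipschitz. If $\Phi=0$, the procedure repeats an existing center. Otherwise, $k$-means++ draws $y\sim\pi$. A *selection rule* [5] draws several candidates independently from $\pi$ and must take one of them as $y$.

## 3 Local Values for Comparing Candidates

### 3.1 Local Value

For $c,x\in X$, define
$$\kappa_c(x)=\left(1-\Big(\frac{5\,d(x,c)}{D(x)}\Big)^p\right)_+,\qquad v(c)=\sum_{x\in X}D(x)^p\,\kappa_c(x)^{p+2},\tag{1}$$
with $\kappa_c(x)=0$ when $D(x)=0$. We call $v(c)$ the *local value* of $c$. If the factor $5$ and the exponent $p+2$ were both replaced by $1$, it would be the gain used by the greedy rule. The factor $5$ ensures that any point counted in $v(c)$ is a good substitute for $c$. The exponent makes the boundary of this neighborhood carry little weight.

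### 3.2 Patch Distributions

Conditionally on suitable auxiliary information, each new center will have a distribution of the following form.

**Definition 1 (Patch).** A *patch* is a pair $(T,\theta)$, where $T\subseteq X$ is nonempty, $\theta\ge0$, and every $c\in T$ has $v(c)\ge\theta$ and $v(c)>0$. Its distribution $Q$ is defined by
$$a(x)=\max_{c\in T}\kappa_c(x),\qquad G(x)=D(x)^pa(x)^{p+1},\qquad Z=G(X),\qquad Q(x)=G(x)/Z .$$

Note that $Z\ge v(c)\ge\theta$ for any $c\in T$. Patches have two useful properties. The first is that the expected decrease in the cost of a point is at least $\theta$ times the probability of choosing it.

**Lemma 1 (Compensation).** *Let $y\sim Q$. For every $x$ with $a(x)>0$,*
$$\mathbb E\big[D(x)^p-D'(x)^p\big]\ge\frac{\theta\,Q(x)}{a(x)^p},\qquad \mathbb P\big(D'(x)\le D(x)/2\big)\ge\frac\theta Z .$$

The second is that a point cannot be much more likely than its neighbors unless its weight is small. Let $b=2^{p+2}p^{p+1}$.

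**Lemma 2 (Regularity).** *Let $G(x)>0$ and $r\ge0$. Then either $G(x)\le b\,G(x')$ for all $x'\in X$ with $d(x,x')\le r$, or*
$$G(x)\le b\,\frac{\min\{D(x),12r\}^{p+1}}{D(x)} .$$

## 4 Two-Candidate Seeding

Algorithm 1 has two versions. SELECT is a selection rule. It scores each candidate by the largest local value in a randomly sized neighborhood. RESAMPLE compares the local values of the candidates themselves and then draws the center near the winner.

> **Algorithm 1: Two-Candidate Seeding**
>
> **Initialize:** $C_1$ consists of a uniformly random point of $X$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Draw $x_1,x_2\sim\pi$ independently.
> 2. Choose $y$ by one of the following.
>    - SELECT: Draw independent $\xi_1,\xi_2$ uniformly from $[0,1)$, and let
>      $$S_i=\max\{v(c):c\in X,\ \kappa_c(x_i)^{p+1}>\xi_i\}.\tag{2}$$
>      Take $y=x_1$ if $S_1\ge S_2$, and $y=x_2$ otherwise.
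>    - RESAMPLE: Let $c=x_1$ if $v(x_1)\ge v(x_2)$, and $c=x_2$ otherwise. Draw $y\in X$ with probability proportional to $D(y)^p\kappa_c(y)^{p+1}$.
> 3. Set $C_{t+1}=C_t\cup\{y\}$.

Since $\kappa_{x_i}(x_i)=1$, the maximum in (2) is well defined and $S_i\ge v(x_i)$. In the following theorems, $\alpha_p$ denotes a finite constant that depends only on $p$.

**Theorem 1 (Selection rule).** *For every metric space, every $X$ and every $k\ge1$, Algorithm 1 with SELECT satisfies $\mathbb E[\varphi(X,C_k)]\le\alpha_p\,\mathrm{OPT}_k$.*

**Theorem 2 (Three passes per center).** *The same bound holds for Algorithm 1 with RESAMPLE. Each step uses at most $3n$ distance evaluations and $O(n)$ further operations.*

Evaluating (2) directly takes $O(n^2)$ operations. The dependence on $n$ can be made linear while the center remains one of the two candidates.

**Theorem 3 (Subsampled scores).** *In step $t$ of SELECT, restrict the maximum in (2) to a common set of $N_t$ further independent draws from $\pi$, with $\max\emptyset=0$. If $\sum_{t<k}1/N_t\le1$, then $\mathbb E[\varphi(X,C_k)]\le\alpha_p\,\mathrm{OPT}_k$. In particular, $N_t=k$ gives $O(nk^2)$ distance evaluations in total.*

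The two versions share one analysis because both sample from patches.

**Proposition 1.** *In RESAMPLE, given $(x_1,x_2)$, the point $y$ has the distribution of the patch $(\{c\},v(c))$.*

*In SELECT, let $\{i,j\}=\{1,2\}$ and condition on $(x_j,\xi_j)$. Put $\theta=S_j$. Put $T=\{c:v(c)\ge\theta\}$ if $i=1$, and $T=\{c:v(c)>\theta\}$ if $i=2$. Then*
$$\mathbb P(\text{candidate } i\text{ wins and }x_i=x\mid x_j,\xi_j)=G(x)/\Phi,\tag{3}$$
*where $G\equiv0$ if $T$ is empty. Given also that candidate $i$ wins, $y$ therefore has the distribution of the patch $(T,\theta)$.*

We call this patch the *patch of the step*.

## 5 Cluster Accounting

Fix $\Gamma>\mathrm{OPT}_k$ and a reference solution of cost at most $\Gamma$. It partitions $X$ into clusters $K$ with centers $\mu_K$ and costs $o_K=\varphi(K,\{\mu_K\})$. Adding centers never increases the cost, so we may assume that there are exactly $k$ nonempty clusters. For $x\in K$ and $s>0$, define
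$$\sigma_K=\Big(\frac{2o_K}{|K|}\Big)^{1/p},\qquad \rho(x)=d(x,\mu_K)+\sigma_K,\qquad f_x(s)=\frac{\min\{s,12\rho(x)\}^{p+1}}{s}.$$
The *core* of $K$ is $K^\circ=\{x\in K:d(x,\mu_K)\le\sigma_K\}$. Markov's inequality gives $|K^\circ|\ge|K|/2$.

For the analysis only, we label each cluster *open* or *closed*. At $t=1$, just the cluster of the first center is closed. In step $t$, let $F$ be the set of points in closed clusters, and let
$$H_t=\varphi(F,C_t),\qquad U_t=\Phi-H_t,\qquad w_t=\min_{K\text{ open}}\varphi(K,C_t),\qquad A_t=H_t+\Gamma .$$
We omit the index $t$ when it is clear.

Given the patch of the step, a point $x$ of an open cluster $K$ is *regular* if $x\in K^\circ$ or $G(x)\le b\min_{x'\in K^\circ}G(x')$. Let $B$ be the set of the other points of open clusters. After $y$ is chosen, we close exactly one cluster $K_t$:

- If $y$ is regular, $K_t$ is the cluster of $y$.
- If $y\in F\cup B$, $K_t$ is an open cluster of cost $w_t$.

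If $\Phi=0$, we close any open cluster. In all cases,
$$U_{t+1}\le U_t-w_t,\qquad \varphi(X,C_k)=H_k.\tag{4}$$

Part of the growth of $H_t$ can be charged directly to the reference solution. Let $b_1=2^{p+2}b$ and $b_2=3\cdot2^{p-1}12^p\,b$, and define
$$R_t=b_1\,o_{K_t}+2b\sum_{x:\,D(x)>0}f_x(D(x))\,\mathbf 1\{D'(x)\le D(x)/2\}.$$

**Lemma 3 (Total charge).** *On every run, $\sum_{t<k}R_t\le(b_1+8b_2)\Gamma$. Moreover, $G(F\cup B)\le b_2A$ for every patch.*

The rest of the growth is measured by
$$\Lambda=\begin{cases}Q(F\cup B),&\theta<w/2,\\[2pt] (1-\theta/w)_+\;Q\big(\{x\in F:a(x)>1/2\}\big),&\theta\ge w/2,\end{cases}$$
with $\Lambda=0$ if $w=0$. Clearly $0\le\Lambda\le1$.

**Lemma 4 (One-step bound).** *Condition on the past and on the patch of the step. Then*
$$\mathbb E[H_{t+1}-H_t]\le\mathbb E[R_t]+w\Lambda .$$

In particular, $\Lambda=0$ when $\theta\ge w$. A center placed in a closed cluster forces us to give up an open cluster of cost $w$, but Lemma 1 recovers that amount in expectation.

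## 6 Effect of the Second Candidate

A typical point of an open cluster has local value nearly as large as the cost of its cluster, and that cost is at least $w$. To quantify this, define the *deficiency* of a point $c$ with $D(c)>0$. Set $\varepsilon(c)=1$ if $c\in F$, and
$$\varepsilon(c)=\frac1{\varphi(K,C_t)}\sum_{x\in K}D(x)^p\big(1-\kappa_c(x)^{p+2}\big)$$
if $c$ lies in the open cluster $K$. Let $b_3=(p+2)20^p$, and note that $1\le b_3\le b_2$.

**Lemma 5 (Deficiency).** *We have $\mathbb E_{c\sim\pi}[\varepsilon(c)]\le b_3A/\Phi$. For every $c$ with $D(c)>0$,*
$$v(c)\ge(1-\varepsilon(c))\,w+\sum_{x\in F}D(x)^p\kappa_c(x)^{p+2}.\tag{5}$$

An uncompensated loss requires both candidates to be atypical, so the fraction $A/\Phi$ enters twice. Let $\gamma=8b_2b_3$.

**Lemma 6 (Quadratic loss).** *For both SELECT and RESAMPLE, conditionally on the past, $\mathbb E[\Lambda]\le\gamma A^2/\Phi^2$.*

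By (4), the loss $wA^2/U^2$ accumulates like $\int A^2U^{-2}\,dU$, which is $O(A)$ over the range $U\ge A$. The next lemma makes this precise when $A$ is itself random.

**Lemma 7 (Potential bound).** *Let $\gamma\ge1$. Let $A_t>0$ and $U_t,w_t\ge0$ be bounded and adapted to a filtration $(\mathcal F_t)$, and let $R_t\ge0$ be bounded. Suppose that $U_{t+1}\le U_t-w_t$ and*
$$\mathbb E[A_{t+1}-A_t\mid\mathcal F_t]\le\mathbb E[R_t\mid\mathcal F_t]+w_t\min\{1,\gamma A_t^2/U_t^2\}\tag{6}$$
*for all $t<s$, where the last term is zero if $U_t=0$. Then*
$$\mathbb E[A_s]\le(1+16\gamma)\Big(\mathbb E[A_1]+\sum_{t<s}\mathbb E[R_t]\Big).$$

## 7 Conclusion and Future Works

A second candidate per step is enough to turn the logarithmic guarantee of $k$-means++ into a constant one, provided that candidates are compared through their neighborhoods. No extra centers, swaps or knowledge of $k$ are needed.

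Several questions remain. Our constant $\alpha_p$ is very large and has not been optimized, so the improvement is asymptotic and we make no empirical claim. It would be useful to determine the true ratio of RESAMPLE. We also do not know whether a rule that must keep one of the two candidates can reach a constant ratio with $O(1)$ passes per step and no knowledge of $k$.

## A Patch Analysis

**Proof of Lemma 1.** Choose $c\in T$ with $\kappa_c(x)=a(x)$. Consider any $y$ with $\kappa_c(y)>0$, and let
$$s=\max\Big\{\frac{5d(x,c)}{D(x)},\frac{5d(y,c)}{D(y)}\Big\}<1 .$$
By the triangle inequality and the Lipschitz property of $D$,
$$d(x,y)\le\frac s5\big(D(x)+D(y)\big)\le\frac s5\big(2D(x)+d(x,y)\big).$$
Hence $d(x,y)\le sD(x)/2$. If this $y$ is the new center, then $D'(x)\le D(x)/2$ and
$$D(x)^p-D'(x)^p\ge D(x)^p(1-s^p)\ge D(x)^p\kappa_c(x)\kappa_c(y),$$
because $1-s^p=\min\{\kappa_c(x),\kappa_c(y)\}$. The inequality between the outer terms is trivial when $\kappa_c(y)=0$.

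Since $Q(y)\ge D(y)^p\kappa_c(y)^{p+1}/Z$, we have
$$\mathbb P(\kappa_c(y)>0)\ge\mathbb E[\kappa_c(y)]\ge v(c)/Z\ge\theta/Z .$$
This proves the second claim. It also shows that the expected decrease is at least $D(x)^pa(x)\theta/Z=\theta Q(x)/a(x)^p$. ∎

**Proof of Lemma 2.** Let $q(x)=\max_{c\in T}(D(x)-5d(x,c))_+$. This function is 6-Lipschitz and satisfies $q\le D$. For $s\in[0,1]$ we have $1-s\le1-s^p\le p(1-s)$. Thus $q/D\le a\le pq/D$ wherever $D>0$, and so
$$\frac{q^{p+1}}{D}\le G\le p^{p+1}\,\frac{q^{p+1}}{D}.\tag{7}$$

If $q(x)\le12r$, the second alternative follows from (7). Otherwise, let $d(x,x')\le r$. Then $q(x')\ge q(x)/2>0$ and $0<D(x')\le D(x)+r\le2D(x)$. Applying (7) at both points gives
$$G(x')\ge\frac{q(x)^{p+1}}{2^{p+2}D(x)}\ge\frac{G(x)}b .\qquad∎$$

**Proof of Proposition 1.** The claim for RESAMPLE is its definition. In SELECT, candidate $i$ wins exactly when some $c\in T$ has $\kappa_c(x_i)^{p+1}>\xi_i$. Given $x_i=x$, this has probability $a(x)^{p+1}$. Multiplying by $\pi(x)$ gives (3). ∎

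## B Cluster Accounting Analysis

**Proof of Lemma 3.** Each cluster satisfies $\sum_{x\in K}\rho(x)^p\le2^{p-1}(o_K+2o_K)$. Therefore
$$b\sum_{x\in X}(12\rho(x))^p\le b_2\Gamma.\tag{8}$$

Each cluster is closed once, so the first terms of the $R_t$ sum to at most $b_1\Gamma$. For the second terms, fix $x$ and put $r=12\rho(x)$. The values of $D(x)$ at successive steps where its indicator equals one decrease by a factor of at least two. The values $s>r$ contribute $\sum r^{p+1}/s\le2r^p$ to the sum of $f_x$. The values $s\le r$ contribute $\sum s^p\le2r^p$. By (8), the second terms sum to at most $8b_2\Gamma$.

Now let $x\in B$ belong to the cluster $K$. Some $x'\in K^\circ$ has $G(x)>bG(x')$, and $d(x,x')\le\rho(x)$. Lemma 2 then gives
$$G(x)\le b\,f_x(D(x))\le b\,(12\rho(x))^p\qquad(x\in B).\tag{9}$$
Thus $G(B)\le b_2\Gamma$ by (8). Together with $G(F)\le H$, this proves the last claim. ∎

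**Proof of Lemma 4.** Write $K(y)$ for the cluster of $y$. The closing rule gives
$$H_{t+1}-H_t\le\mathbf 1\{y\text{ regular}\}\,\varphi(K(y),\{y\})+w\,\mathbf 1\{y\in F\cup B\}-\sum_{x\in F}\big(D(x)^p-D'(x)^p\big).\tag{10}$$

*The first term.* Let $K$ be open. A point $x\in K^\circ$ has $\varphi(K,\{x\})\le3\cdot2^{p-1}o_K$ by Lemma 8(a) below. Any other regular point $x\in K$ has
$$Q(x)\le b\min_{x'\in K^\circ}Q(x')\le2b\,Q(K^\circ)/|K| .$$
Using Lemma 8(b) for these points,
$$\sum_{x\in K\text{ regular}}Q(x)\varphi(K,\{x\})\le\big(3\cdot2^{p-1}+2^{p+1}b\big)\,o_K\,Q(K^\circ)\le b_1\,o_K\,Q(K^\circ).$$
Since $y\in K^\circ$ implies $K_t=K$, the first term of (10) has expectation at most $b_1\mathbb E[o_{K_t}]$.

If $w=0$ or $\theta<w/2$, we discard the last term of (10), and the lemma follows. Assume from now on that $\theta\ge w/2>0$.

*Points of $B$.* For $x\in B$, inequality (9) and Lemma 1 give
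$$wQ(x)\le2G(x)\frac\theta Z\le2b\,f_x(D(x))\;\mathbb P\big(D'(x)\le D(x)/2\big).$$
Hence $wQ(B)$ is at most the expectation of the second term of $R_t$.

*Points of $F$.* A point $x\in F$ contributes $wQ(x)-\mathbb E[D(x)^p-D'(x)^p]$ to the expectation of (10). This is nonpositive if $a(x)=0$. Otherwise, Lemma 1 bounds it by
$$Q(x)\big(w-\theta/a(x)^p\big).$$
If $a(x)\le1/2$, this is nonpositive because $\theta/a(x)^p\ge2\theta\ge w$. If $a(x)>1/2$, it is at most $Q(x)(w-\theta)_+$. The sum over $F$ is therefore at most $w\Lambda$. ∎

## C Two-Candidate Seeding Analysis

### C.1 Quadratic Loss

**Proof of Lemma 5.** If $c\in F$, inequality (5) is immediate. If $c$ lies in an open cluster $K$, the points of $K$ contribute $(1-\varepsilon(c))\varphi(K,C_t)\ge(1-\varepsilon(c))w$ to $v(c)$. Since $K$ is disjoint from $F$, (5) follows.

For the expectation, the inequality $1-\kappa^{p+2}\le(p+2)(1-\kappa)$ on $[0,1]$ gives
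$$D(x)^p\big(1-\kappa_c(x)^{p+2}\big)\le(p+2)5^p\min\{D(x),d(x,c)\}^p .$$
For an open cluster $K$ of positive cost, Lemma 8(c) then yields
$$\sum_{c\in K}\pi(c)\varepsilon(c)\le\frac{(p+2)5^p}{\Phi}\sum_{c\in K}\frac{D(c)^p}{\varphi(K,C_t)}\,\varphi(K,C_t\cup\{c\})\le\frac{b_3\,o_K}\Phi .$$
Summing over these clusters and adding $\pi(F)=H/\Phi$ proves the claim. ∎

**Proof of Lemma 6.** We may assume $w>0$.

*RESAMPLE.* Let $c$ be the winning candidate and $c'$ the other one, so that $\theta=v(c)\ge v(c')$. By (5),
$$(1-\theta/w)_+\le\min\{\varepsilon(c),\varepsilon(c')\}.$$
We claim that $\Lambda\le4\varepsilon(c)\varepsilon(c')$. If $\theta\ge w$, then $\Lambda=0$. If $\theta<w/2$, both deficiencies exceed $1/2$, and the claim follows from $\Lambda\le1$. If $w/2\le\theta<w$, then (5) gives
$$\sum_{x\in F}D(x)^p\kappa_c(x)^{p+2}\le\theta-(1-\varepsilon(c))w\le\varepsilon(c)w .$$
A point with $\kappa_c(x)>1/2$ has $G(x)\le2D(x)^p\kappa_c(x)^{p+2}$. Also $Z\ge\theta\ge w/2$. Hence $Q(\{x\in F:a(x)>1/2\})\le4\varepsilon(c)$, which proves the claim.

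The product $\varepsilon(c)\varepsilon(c')$ equals $\varepsilon(x_1)\varepsilon(x_2)$. By independence and Lemma 5, $\mathbb E[\Lambda]\le4b_3^2A^2/\Phi^2$.

*SELECT.* In both cases of its definition, $\Lambda\le2(1-\theta/w)_+\,Q(F\cup B)$. By (3), given $(x_j,\xi_j)$, candidate $i$ wins with probability $Z/\Phi$, and then $\theta=S_j$. Summing over the two choices of the losing index $j$ and using Lemma 3,
$$\mathbb E[\Lambda]\le\sum_{j=1}^2\mathbb E\Big[2(1-S_j/w)_+\frac{G(F\cup B)}\Phi\Big]\le\frac{4b_2A}\Phi\;\mathbb E\big[(1-S_1/w)_+\big].\tag{11}$$
Since $S_1\ge v(x_1)\ge(1-\varepsilon(x_1))w$, Lemma 5 gives $\mathbb E[\Lambda]\le4b_2b_3A^2/\Phi^2$. ∎

### C.2 Potential Bound

**Proof of Lemma 7.** Let $\beta=2\gamma$, and for $A>0$ and $U\ge0$ define
$$\Psi(A,U)=A+\frac{8\beta AU}{\beta A+U},\qquad \tau=\frac{\beta A}{\beta A+U}.$$
The harmonic mean is concave, so $\Psi$ is concave. Moreover,
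$$A\le\Psi\le(1+8\beta)A,\qquad \partial_A\Psi=1+8\beta(1-\tau)^2,\qquad \partial_U\Psi=8\tau^2 .$$
Write $\Psi_t=\Psi(A_t,U_t)$ and $\delta=\min\{1,\gamma A_t^2/U_t^2\}$, and evaluate $\tau$ at $(A_t,U_t)$. The tangent-plane bound, (6), and $U_{t+1}-U_t\le-w_t$ give
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\le(1+8\beta)\,\mathbb E[R_t\mid\mathcal F_t]+w_t\big(\delta+8\beta(1-\tau)^2\delta-8\tau^2\big).$$

If $U_t=0$, then $w_t=0$ and the last term vanishes. Otherwise $A_t/U_t=\tau/(\beta(1-\tau))$, so
$$\delta=\min\Big\{1,\frac{\tau^2}{4\gamma(1-\tau)^2}\Big\}.$$
This gives $8\beta(1-\tau)^2\delta\le4\tau^2$. It also gives $\delta\le4\tau^2$, by the first entry of the minimum when $\tau\ge1/2$ and by the second when $\tau<1/2$. The last term is thus nonpositive. Taking expectations and summing over $t<s$ proves the lemma. ∎

### C.3 Approximation Guarantees

**Proof of Theorems 1 and 2.** Let $\mathcal F_t$ contain all the randomness used to produce $C_t$, so that the labels of the clusters are adapted. Lemmas 4 and 6, together with $\Lambda\le1$ and $\Phi\ge U$, give (6). When $\Phi=0$, inequality (6) is trivial. By Lemma 8(b), $\mathbb E[H_1]\le2^p\Gamma$. Now (4) and Lemmas 3 and 7 yield
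$$\mathbb E[\varphi(X,C_k)]\le\mathbb E[A_k]\le(1+16\gamma)\,b_4\,\Gamma,\qquad b_4:=1+2^p+b_1+8b_2 .$$
Letting $\Gamma$ decrease to $\mathrm{OPT}_k$ proves the bound.

A step of RESAMPLE needs the distances from $x_1$ and $x_2$ to all points, and the distances from $y$ to update $D$. These are $3n$ evaluations. ∎

**Proof of Theorem 3.** Let $L$ be the set of further draws, and write $N=N_t$. Conditionally on $L$, Proposition 1 holds with $T$ restricted to $L$, except when $i=1$ and $\theta=0$. In that case candidate 1 always wins, so (3) holds with $a=1$ on $\{D>0\}$. The proof of Lemma 2 applies to this $a$ with $q=D$. The proof of Lemma 4 does not use Lemma 1 when $\theta=0$. Hence Lemmas 3 and 4 and inequality (11) remain valid.

It remains to bound $\mathbb E[(1-S_1/w)_+]$ for $w>0$. Let $K$ be open. Given that $L$ meets $K$, the first draw $c$ that falls in $K$ has law $\pi(\cdot\mid K)$. With probability $\kappa_c(x_1)^{p+1}$ over $\xi_1$, this $c$ enters the maximum, and then $S_1\ge v(c)\ge(1-\varepsilon(c))w$. Therefore
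$$\mathbb E\big[(1-S_1/w)_+\mid x_1,L\big]\le\varepsilon(c)+1-\kappa_c(x_1)^{p+1}.$$
The average of the right side over $x_1\sim\pi(\cdot\mid K)$ is at most $2\varepsilon(c)$. When $x_1\in F$, or when $L$ misses the cluster of $x_1$, we use the bound $1$. This gives
$$\mathbb E\big[(1-S_1/w)_+\big]\le2\,\mathbb E_{c\sim\pi}[\varepsilon(c)]+\sum_{K\text{ open}}\pi(K)(1-\pi(K))^N .$$

Every open cluster has $(1-\pi(K))^N\le1/(N\pi(K))\le\Phi/(Nw)$. By (11), Lemma 5 and $\Lambda\le1$,
$$w\,\mathbb E[\Lambda]\le w\min\{1,\gamma A^2/U^2\}+4b_2A/N .$$
We apply Lemma 7 with $R_t+4b_2A_t/N_t$ in place of $R_t$. For every $s\le k$,
$$\mathbb E[A_s]\le(1+16\gamma)\Big(b_4\Gamma+4b_2\sum_{t<s}\frac{\mathbb E[A_t]}{N_t}\Big).$$
The discrete Grönwall inequality and $\sum_{t<k}1/N_t\le1$ give $\mathbb E[A_k]\le(1+16\gamma)\,b_4\,e^{4b_2(1+16\gamma)}\,\Gamma$. We again let $\Gamma$ decrease to $\mathrm{OPT}_k$. Step $t$ evaluates at most $(N_t+1)n$ distances. ∎

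## D Supporting Lemmas

Parts (b) and (c) of the next lemma are due to Arthur and Vassilvitskii [1]. We include the short proof.

**Lemma 8.** *For every reference cluster $K$:*

*(a) $\varphi(K,\{c\})\le2^{p-1}\big(o_K+|K|\,d(c,\mu_K)^p\big)$ for every $c$.*

*(b) $\frac1{|K|}\sum_{c\in K}\varphi(K,\{c\})\le2^po_K$.*

*(c) If $\varphi(K,C_t)>0$, then $\sum_{c\in K}\frac{D(c)^p}{\varphi(K,C_t)}\,\varphi(K,C_t\cup\{c\})\le4^po_K$.*

**Proof.** Part (a) follows from the triangle inequality and $(s+s')^p\le2^{p-1}(s^p+s'^p)$. Averaging (a) over $c\in K$ gives (b).

For (c), write $\phi=\varphi(K,C_t)$ and $\phi_c=\varphi(K,\{c\})$. Averaging $D(c)^p\le2^{p-1}(D(x)^p+d(x,c)^p)$ over $x\in K$ gives $D(c)^p\le2^{p-1}(\phi+\phi_c)/|K|$. The sum in (c) is then at most
$$\frac{2^{p-1}}{|K|}\sum_{c\in K}\frac{(\phi+\phi_c)\min\{\phi,\phi_c\}}{\phi}\le\frac{2^p}{|K|}\sum_{c\in K}\phi_c\le4^po_K .\qquad∎$$

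## E More Related Works

The guarantee of single-candidate seeding was established in [1] and sharpened in [8, 2, 15]. It remains $O(\log k)$ when the sampling probabilities are perturbed by constant factors [14]. Better bounds are known under assumptions on the optimal clusters [17, 18], and Rozhoň [16] studies the case where the number of centers is itself random. Our bounds hold for every input and every fixed $k$.

The closest works are those of Bhattacharya et al. [4] and Grunau et al. [5]. The former proves an $\Omega(\ell\log k)$ lower bound for greedy selection. The latter nearly determines the greedy ratio, formulates general selection rules, and shows that every rule is $O(k^{2-1/\ell}\ell\log k)$-approximate. Theorem 1 concerns the best rule in this model. It does not improve the guarantee of the greedy rule, which their lower bounds exclude.

Fast constant-factor algorithms are known outside this model. Sampling $O(k)$ centers gives a bicriteria guarantee [6, 7, 8]. Following $k$-means++ with $O(k\log\log k)$ swap steps [9], or even a small linear number of them [10], gives a constant ratio. Mettu and Plaxton [13] obtain a constant ratio for metric $k$-median in $O(nk)$ time for a wide range of $k$. These methods take $k$ as input. Our contribution is that irrevocable sampling without knowledge of $k$ already suffices.

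The online median algorithm of Mettu and Plaxton [11] also orders the centers so that every prefix is a constant approximation, and it was simplified and accelerated in [12]. It finds a ball of globally largest value and then descends through smaller balls. We owe to this line of work the idea of valuing a point by a ball whose radius is a fraction of its distance to the current centers. In RESAMPLE, two random candidates replace the global search, and one random draw replaces the descent.

Our open and closed clusters modify the uncovered and covered clusters of [1], and our cores follow [6]. The use of a second sample to square a failure probability is familiar from balanced allocations [19].
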